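# Convex control of long-time averages of dissipative polynomial systems using sum of squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-squares design of a feedback that lowers a long-time average cost has two weaknesses: the optimization is non-convex, and the bound can be dominated by unstable solutions. Both are removed here by requiring the bound only for almost every initial state. One term, the closed-loop divergence divided by a parameter $\lambda$, is added to the usual inequality. After a change of variables, the inequality is convex in the controller and the certificate together, at any price of control.

The systems considered are polynomial and control-affine, with quadratic control cost and an uncontrolled flow that points into a ball. Under the Lie algebra rank condition, the resulting semidefinite programs converge, for every $\lambda>0$, to the least cost that arbitrary controls keeping the state in the ball can guarantee. Without the rank condition, every level above this cost is certified for large $\lambda$. Convergence is algebraic in the degree under a regularity assumption, which holds if the optimum is attained on a reachable, linearly stabilizable periodic solution. For the two-dimensional Navier–Stokes equations on the torus, with distributed forcing and energy cost, controllers designed on Galerkin truncations and given an explicit correction come arbitrarily close to the optimum.

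## 1 Introduction

In flow control the quantity of interest is usually a time average, such as mean drag or mean fluctuation energy, together with the mean cost of actuation. Chernyshenko et al. [1] proposed to design the controller by minimizing an upper bound on this average. If $X=f+Gu$ is the closed-loop vector field and $\Phi$ is the cost, the bound $C$ is certified by a function $V$ with

$$X\cdot\nabla V+\Phi\le C. \tag{1}$$

For polynomial data, (1) can be imposed by sum-of-squares (SOS) constraints.

Inequality (1) is bilinear in $u$ and $V$. Huang et al. [2] obtained convex problems by assuming that control is expensive and expanding in a small parameter. Lasagna et al. [3] alternated between the two unknowns. Neither method is known to approach the global optimum. A second difficulty is that (1) covers every trajectory. The best $C$ for a given feedback is the largest average over all solutions, stable or not [4]. Adding noise has been proposed as a remedy in the uncontrolled case [5].

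The present paper replaces (1) by

$$X\cdot\nabla V+\Phi-\lambda^{-1}\,\nabla\cdot X\le C,\qquad\lambda>0, \tag{2}$$

on a ball into which the uncontrolled flow points. The results are as follows.

- Inequality (2) bounds the average cost for almost every initial state (Theorem 1). For fixed $C$ it is convex in $\rho=e^{-\lambda V}$ and $q=\rho u$.
- The convex problem is exact (Theorem 2). Under the rank condition, its value for every $\lambda$ is the optimal cost from the worst initial state, over all inputs that keep the state in the ball. Thus static polynomial feedback does almost as well as any controller, outside a null set of initial states.
- Under a further regularity assumption, the error decays as a power of the degree (Theorem 3).
- With distributed forcing and energy cost, the design approaches the optimum for the two-dimensional periodic Navier–Stokes equations (Theorem 4).

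Densities as certificates for almost every trajectory, and the substitution $q=\rho u$, are due to Rantzer [6]. Prajna, Parrilo and Rantzer [7] used them for SOS stabilization. They were applied to total cost in [8], and to discounted cost by Korda, Henrion and Jones [9], whose hierarchy converges under technical assumptions. Those results do not bound long-time averages. Linear programming over occupation measures [10] characterizes the optimal average, but does not supply a smooth feedback with a certified upper bound. Convex methods and certificates for the average cost of stochastic systems are given in [11, 12].

The proofs borrow three further ideas. The exponential weight in (2) is the Chernoff device of large deviations. Averaging open-loop motions into a feedback is the idea behind flow matching [13]. Randomizing switching times to obtain a density rests on Krener's lemma [14], as in [15].

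Section 2 recalls the necessary background. Section 3 gives the design and the main theorems, and Section 4 extends them. Section 5 treats an oscillator and the Navier–Stokes equations. Section 6 concludes, and the proofs are in the appendices.

## 2 Background

### 2.1 SOS of polynomials

Let $B=\{x\in\mathbb R^n:|x|\le R\}$ with $n\ge2$. Write $B^\circ$ for its interior and $\mathbb S$ for the unit sphere in $\mathbb R^{1+m}$.

For a set $S=\{g_1\ge0,\dots,g_r\ge0\}$, let $\mathcal Q_d(S)$ consist of the polynomials $s_0+\sum s_ig_i$ in which each $s_i$ is a SOS and each term has degree at most $d$. An equality counts as two inequalities. Membership of $\mathcal Q_d(S)$ is a semidefinite constraint.

**Lemma 1** (Putinar [16]; degree bound by Baldi and Mourrain [17, Theorem 1.7]). *Let $S$ be $B$, $\partial B$ or $B\times\mathbb S$. There is a constant $c$ such that every polynomial $p$ that is strictly positive on $S$ lies in $\mathcal Q_d(S)$ whenever*

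$$d\ge c\,(1+\deg p)^c\big(\|p\|/\min\nolimits_Sp\big)^c.$$

*Here $\|p\|$ is the maximum of $|p|$ on the centred cube of half-side $R+1$.*

### 2.2 Bounds that hold for every trajectory

Along a trajectory, write

$$\bar\Phi=\limsup_{T\to\infty}\frac1T\int_0^T\Phi\,dt.$$

If $X$ points into $B$ on $\partial B$ and (1) holds on $B$, then averaging gives $\bar\Phi\le C$ for every initial state in $B$.

By Brouwer's theorem, such an $X$ vanishes somewhere in $B$, and at that point (1) reads $\Phi\le C$. Hence (1) can never certify less than the cost of the cheapest controlled steady state, whatever the degrees. Section 5.1 shows that this cost can be far above the optimum. Some initial states must therefore be given up.

## 3 Convex control of long-time averages of polynomial systems

### 3.1 Problem formulation

The system and the cost are

$$\dot x=f(x)+G(x)u,\qquad\Phi(x,u)=\Phi_0(x)+u^TQ(x)u,\qquad u\in\mathbb R^m. \tag{3}$$

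Here $f,G,\Phi_0,Q$ are polynomial, and $Q$ is symmetric and positive definite on $B$. In [2], $Q=\Psi/\epsilon$ with $\epsilon$ small. No smallness is assumed here.

**Assumption 1** (dissipativity). $x\cdot f(x)<0$ on $\partial B$.

**Assumption 2** (rank condition). At every point of $B^\circ$, the field $f$, the columns of $G$ and their iterated Lie brackets span $\mathbb R^n$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated. It allows a single input and is weaker than controllability.

An input $w\in L^2_{\rm loc}$ is *admissible* for $x_0\in B^\circ$ if its trajectory stays in $B^\circ$. The zero input is always admissible. Define

$$v(x_0)=\inf_{w\ \rm admissible}\ \liminf_{T\to\infty}\frac1T\int_0^T\Phi(x(t),w(t))\,dt,\qquad C^*=\sup_{x_0\in B^\circ}v(x_0). \tag{4}$$

No controller that keeps the state in the ball can guarantee less than $C^*$, even if it is discontinuous, depends on time or has memory.

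### 3.2 Design of the feedback controller

Fix $\lambda>0$. A *certificate for the level $C$* is a pair of $C^1$ functions $\rho:B\to\mathbb R$ and $q:B\to\mathbb R^m$ such that

$$\begin{gathered}\rho>0\ \text{ on }B,\qquad x\cdot(\rho f+Gq)<0\ \text{ on }\partial B,\\ \mathcal D(\rho,q):=\nabla\cdot(\rho f+Gq)-\lambda\Big[(\Phi_0-C)\rho+\frac{q^TQq}{\rho}\Big]\ge0\ \text{ on }B.\end{gathered} \tag{5}$$

The associated feedback is $u=q/\rho$. With $\rho=e^{-\lambda V}$, the last condition is exactly (2).

**Theorem 1.** *Let $(\rho,q)$ be a certificate for the level $C$, and apply the feedback $u=q/\rho$.*

*(i) The sets $B$ and $B^\circ$ are forward invariant. For all $T\ge0$,*

$$\int_B\rho(x_0)\exp\Big(\lambda\int_0^T(\Phi-C)\,dt\Big)dx_0\le\int_B\rho\,dx_0. \tag{6}$$

*(ii) For Lebesgue-almost every initial state in $B$, $\bar\Phi\le C$. For each $\delta>0$, the initial states with $\bar\Phi>C+\delta$ form a set of Hausdorff dimension less than $n$.*

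*(iii) For every $C'>C$ there is a certificate for the level $C'$ whose feedback is a polynomial.*

*Proof.* See Appendix A.

To make (5) semidefinite, use the Schur complement, as in [2]. For $z=(z_0,\zeta)\in\mathbb R^{1+m}$ let

$$E(x,z)=z_0^2\big[\nabla\cdot(\rho f+Gq)-\lambda(\Phi_0-C)\rho\big]-2\lambda z_0\,\zeta^TQq+\lambda\rho\,\zeta^TQ\zeta .$$

This expression is linear in $(\rho,q)$, and

$$E=z_0^2\,\mathcal D(\rho,q)+\lambda\rho\,(\zeta-z_0u)^TQ(\zeta-z_0u). \tag{7}$$

The design problem is to find polynomials $\rho,q$ of degree at most $d$ such that

$$P_d(C):\qquad\begin{cases}\rho-1\in\mathcal Q_d(B),\\ -x\cdot(\rho f+Gq)-1\in\mathcal Q_d(\partial B),\\ E\in\mathcal Q_{d+2}(B\times\mathbb S).\end{cases}$$

This is a semidefinite feasibility problem. By (7), every solution is a certificate. Raising $C$ adds a positive multiple of $z_0^2\rho$ to $E$, which preserves feasibility. The infimum $C_{\lambda,d}$ of the feasible levels can therefore be found by bisection. It is non-increasing in $d$. Let $C_\lambda=\lim_{d\to\infty}C_{\lambda,d}$.

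### 3.3 Optimality of the design

**Theorem 2.** *Let Assumption 1 hold.*

*(i) For every $C>C^*$, one has $C_\lambda\le C$ for all sufficiently large $\lambda$.*

*(ii) If Assumption 2 also holds, then for every $\lambda>0$*

$$C_\lambda=C^*=\operatorname*{ess\,sup}_{B^\circ}v.$$

*Proof.* See Appendix B.

By Theorems 1 and 2(i), for every $\eta>0$ some static polynomial feedback gives $\bar\Phi\le C^*+\eta$ almost everywhere in $B$. This requires no controllability. Under the rank condition, part (ii) shows that no controller keeping the state in the ball can guarantee less than $C^*$, even after discarding a null set.

**Remark 1.** Assumption 2 cannot be omitted from (ii). For $f=-x$, $G=0$ and $\Phi_0=0$ one has $C^*=0$, while (5) at the origin forces $C\ge n/\lambda$.

A rate of convergence follows from a local Hölder form of the dynamic programming inequality.

**Assumption 3.** There are an open set $O\subset B^\circ$, compact sets $K\subset O$ and $K'\subset B^\circ$, constants $M,\tau>0$, and a Hölder continuous $W:O\to\mathbb R$ with two properties.

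(a) Every state in $B^\circ$ can be steered into $O$ without leaving $B^\circ$.

(b) Every $y\in O$ has an input $|w|\le M$ on $[0,\tau]$ whose trajectory stays in $K'$, ends at some $y'\in K$, and satisfies

$$\int_0^\tau(\Phi-C^*)\,dt+W(y')\le W(y).$$

**Theorem 3.** *Under Assumptions 1–3, for every $\lambda>0$ there is $\gamma>0$ such that, for all sufficiently large $d$,*

$$C^*\le C_{\lambda,d}\le C^*+d^{-\gamma}.$$

*Assumption 3 holds if the cost $C^*$ is attained by a steady or periodic solution $x_*$ in $B^\circ$ with bounded input, provided that*

- *the linearization about $x_*$ is exponentially stabilizable by a bounded gain of the same period, and*
- *every state in $B^\circ$ can be steered arbitrarily close to $x_*(0)$ within $B^\circ$.*

*Proof.* See Appendix C.

For controllable systems, neither the ball nor the supremum in (4) is a restriction.

**Corollary 1.** *Suppose that $x\cdot f(x)<0$ for $|x|\ge R_0$, that $\Phi_0\to\infty$ as $|x|\to\infty$, and that $Q=\Psi/\epsilon$ with $\Psi$ positive definite on $\mathbb R^n$. Suppose also that any state can be steered to any other. Let $v_\infty$ be the infimum of the lower average in (4) over all initial states and inputs, with no state constraint.*

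*(i) For every $\lambda>0$, $C_\lambda\to v_\infty$ as $R\to\infty$.*

*(ii) Let $C_{\min}$ be the infimum of the lower average of $\Phi_0$ over uncontrolled trajectories. Then $v_\infty\le C_{\min}$ for every $\epsilon$, and $v_\infty\to C_{\min}$ as $\epsilon\to0$.*

*Proof.* See Appendix D.

The expansion in [2] starts from a bound on the largest uncontrolled average. By (ii), the convex design approaches the smallest one or better, however expensive the control. This agrees with the principle of chaos control [19], that an existing unstable motion can be maintained at negligible cost.

## 4 More general case

**Bounded inputs.** To impose $|u_j|\le M$, add the constraints $M\rho\pm q_j\in\mathcal Q_d(B)$ to $P_d(C)$. Restrict the inputs in (4) and in Assumption 3 in the same way. Theorems 1 and 2 and the rate in Theorem 3 remain valid. The changes in the proofs are listed at the end of Appendix C.

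**Dependence on the input rate.** The wake model in [2] has the form $\dot x=f+Gu+H\dot u$ with constant $H$. Put $y=x-Hu$ and introduce a new input $w$:

$$\dot y=f(y+Hu)+G(y+Hu)u,\qquad\dot u=-ku+w.$$

For large $k$, this system satisfies Assumption 1 on the ball $|y|^2+|u|^2\le R^2$. Indeed, on the sphere $y\cdot\dot y<0$ near $u=0$, and $-k|u|^2$ dominates elsewhere.

The cost does not involve $w$, so $\mathcal D$ is linear, and the last constraint of $P_d(C)$ is replaced by $\mathcal D\in\mathcal Q_d(B)$. Strict positivity of $Q$ is used in the proofs only to make $E$ strictly positive. Theorems 1–3 therefore apply to the extended system and give a polynomial law for $\dot u$.

**Noise.** Weak noise removes the exceptional initial states.

**Proposition 1.** *Let $(\rho,q)$ solve $P_d(C)$. Add white noise with diffusivity $\kappa>0$ in every coordinate to the closed loop, with normal reflection at $\partial B$. Then, from every initial state, almost surely*

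$$\bar\Phi\le C+\frac{\kappa}{4\lambda}\max_B|\nabla\log\rho|^2 .$$

*Proof.* See Appendix A.

## 5 Illustrative examples

### 5.1 A Landau oscillator

For $z,u\in\mathbb C$ and $R=2$, consider

$$\dot z=(1+i\omega)z-|z|^2z+u,\qquad\Phi=(|z|^2-2)^2+|u|^2/\epsilon,\qquad\omega^2\ge4\epsilon .$$

Write $r=|z|$ and $s=r^2$. Without control, every non-zero trajectory has average cost $1$.

At a controlled steady state, $|u|^2\ge\omega^2s$, so $\Phi\ge(s-2)^2+4s\ge4$. By Section 2.2, inequality (1) cannot certify a level below $4$ for any continuous feedback whose closed loop points into $B$.

Along any controlled trajectory, for almost every $t$,

$$|u|^2\ge(\dot r+r^3-r)^2\ge(r^3-r)^2+2\dot r\,(r^3-r).$$

The last term is a time derivative and averages to zero. Hence $v\ge\min_{s\ge0}\psi(s)$, where

$$\psi(s)=(s-2)^2+s(s-1)^2/\epsilon .$$

The minimum is at some $s_*\in(1,2)$. It is attained by the periodic solution with $|z|^2=s_*$ and $u=(s_*-1)z$. The system is fully actuated, so Assumptions 1–3 hold and $C^*=\psi(s_*)<1$.

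For example, if $\epsilon=7/4$ then $s_*=3/2$. The levels $C_{\lambda,d}$ converge algebraically to $13/28$, while (1) cannot go below $4$.

### 5.2 The Navier–Stokes equations

Let $\mathcal H$ be the space of square-integrable, divergence-free, zero-mean fields on the two-dimensional torus. Consider

$$\dot x=h-\nu Ax-\mathcal N(x,x)+g,\qquad\Phi=\tfrac12\|x\|^2+\|g\|^2/\epsilon. \tag{8}$$

Here $A$ is the Stokes operator, $\mathcal N$ is the advection term, $h\in\mathcal H$ is a trigonometric polynomial, and $g$ is the control force. Let $Gu=\sum_{j\le m}u_j\phi_j$, where $\phi_1,\dots,\phi_m$ are orthonormal eigenfunctions of $A$. Let $P$ be the projection on the first $N$ eigenfunctions.

Every Galerkin truncation with $g=Gu$ has the form (3) and satisfies Assumption 1 for large $R$. Corollary 1 applies whenever the truncation is controllable. Agrachev and Sarychev [20] proved controllability for arbitrarily large truncations with a few forced modes.

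To pass to the full equations, a feedback $u_N$ designed on the truncation is supplemented by a force that cancels the effect of the unresolved modes:

$$g(x)=Gu_N(Px)+e(x),\qquad e(x)=P\big[\mathcal N(x,x)-\mathcal N(Px,Px)\big]. \tag{9}$$

Let $C^*_{G,M}$ be the value (4) for (8), with initial states in $\mathcal H$, no state constraint, and $g=Gu$, $|u_j|\le M$. Let $v_{\rm NS}$ be the infimum of the lower average over all initial states and all $g\in L^2_{\rm loc}([0,\infty);\mathcal H)$.

**Theorem 4.** *(i) Fix $G$, $M$, $\eta>0$ and a sufficiently large $R$. For all large $N$, the bounded-input design on the truncation, with suitable $\lambda$ and $d$, gives a feedback $u_N$ and a Lebesgue-null set $Z\subset B$ with the following property. Every solution of (8), (9) with $Px(0)\in B\setminus Z$ satisfies*

$$\bar\Phi\le C^*_{G,M}+\eta,\qquad\limsup_{t\to\infty}\|e(x(t))\|\le\eta .$$

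*(ii) $\inf_{G,M}C^*_{G,M}=v_{\rm NS}$.*

*Proof.* See Appendix E.

Thus, with distributed forcing, the static feedback (9) comes arbitrarily close to the best cost achievable by any force. The correction $e$ is eventually small, but it uses the full state and acts on all $N$ resolved modes. No claim is made for (8) without it.

## 6 Conclusion

The non-convexity of SOS control of long-time averages can be removed by giving up a null set of initial states. For dissipative polynomial systems satisfying the rank condition, the convex problem has the same value as the optimal control problem over all admissible inputs. No expansion, alternation or initial guess is needed.

The results concern the limit of high degree. The exponent in Theorem 3 is not explicit, and no numerical experiments are reported. The degrees needed for practical flow models remain to be determined.

## Appendix A: Proofs of Theorem 1 and Proposition 1

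Let $\varphi_t$ be the flow of $X=f+Gu$. Put $J_t=\det D\varphi_t$ and $S_t(x)=\int_0^t(\Phi-C)\,ds$, the integral being along the trajectory from $x$.

(i) Invariance follows from the boundary condition in (5). By Liouville's formula and (5),

$$\frac d{dt}\big[\rho(\varphi_t)J_t\big]=\big[\nabla\cdot(\rho X)\big](\varphi_t)\,J_t\ge\lambda(\Phi-C)\,\rho(\varphi_t)J_t .$$

Hence $\rho\,e^{\lambda S_T}\le\rho(\varphi_T)J_T$. Since $\varphi_T$ maps $B$ injectively into $B$, integration gives (6).

(ii) By (6), the set $\{S_T\ge\delta T-1\}$ has volume at most $ce^{-\lambda\delta T}$. Let $L>0$ be a Lipschitz constant for $X$ and for $\Phi(x,u(x))$. Then $|S_T(x)-S_T(y)|\le e^{LT}|x-y|$. So that set contains the $e^{-LT}$-neighbourhood in $B$ of $Y_T=\{S_T\ge\delta T\}$.

Consequently $Y_T$ is covered by at most $c'e^{(nL-\lambda\delta)T}$ balls of radius $2e^{-LT}$. A state with $\bar\Phi>C+\delta$ belongs to $Y_T$ for infinitely many integers $T$. Such states therefore form a set of dimension at most $\max(0,n-\lambda\delta/L)$. The union over $\delta=1/k$ is Lebesgue-null.

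(iii) At the level $C'$, all inequalities in (5) are strict. They persist for $(\rho,\rho\tilde u)$ when $\tilde u$ is a polynomial close to $u$ in $C^1(B)$. ∎

*Proof of Proposition 1.* The reflected diffusion is uniformly elliptic with smooth drift. Its time averages from any initial state converge almost surely to averages against a smooth stationary density $p>0$. The flux $pX-\kappa\nabla p$ is divergence-free and tangent to $\partial B$, so it is orthogonal to gradients.

Put $\ell=\log(\rho/p)$, and let $\mathbf n$ be the outer normal. Multiplying (5) by $p/\rho$ and integrating gives

$$\lambda\int_B(\Phi-C)p\le\int_{\partial B}pX\cdot\mathbf n+\int_BpX\cdot\nabla\ell\le\kappa\int_B\nabla p\cdot\nabla\ell .$$

Finally,

$$\nabla p\cdot\nabla\ell=p\,\nabla\log p\cdot(\nabla\log\rho-\nabla\log p)\le\tfrac14p\,|\nabla\log\rho|^2 .\qquad∎$$

## Appendix B: Proof of Theorem 2

Fix $C\in(C^*,C^*+1]$. By Assumption 1 there are concentric closed balls $B_-\subset B^\circ$ and $B_+$, with $B\subset B_+^\circ$, and a time $\tau_0$ such that the uncontrolled flow preserves $B_+$ and carries it into $B_-$ in time $\tau_0$. Put $L_0=\tau_0\max_{B_+}|\Phi_0-C|$.

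### B.1 Superposition of open-loop motions

A *density* is a non-negative function in $C_c^\infty(\mathbb R^n)$. A *pair* consists of a density $\rho$ and a smooth $q$, compactly supported in $B^\circ$, with $|q|\le\text{const}\cdot\rho$. Set $q^TQq/\rho=0$ where $\rho=0$. On $B$,

$$q^TQq/\rho=\sup_\zeta\big(2\zeta^TQq-\rho\,\zeta^TQ\zeta\big). \tag{10}$$

So $\mathcal D$ is an infimum of linear expressions. It is therefore superadditive under sums and integrals of pairs.

For densities $a$ and $b$, write $a\to b$ if some pair satisfies $\mathcal D\ge a-b$ on $B$. By adding pairs, such relations can be summed, averaged and chained.

**Lemma 2** (transport). *Let $a$ be a density and $w$ a bounded input on $[0,T]$, with flow $\varphi_t$ and $S_t=\int_0^t(\Phi-C)\,ds$. Suppose either that all trajectories from $\operatorname{supp}a$ stay in $B^\circ$, or that $w=0$ and $\operatorname{supp}a\subset B_+$. Define $a_t$, extended by zero, by*

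$$a_t(\varphi_t(x))\det D\varphi_t(x)=a(x)\,e^{\lambda S_t(x)}. \tag{11}$$

*Then $a\to a_T$, by means of the pair $\rho=\int_0^Ta_t\,dt$, $q=\int_0^Tw(t)\,a_t\,dt$.*

*Proof.* The flow is smooth in $x$, and its $x$-derivatives are Lipschitz in $t$. So $(\rho,q)$ is a pair. Differentiating (11) gives, for almost every $t$,

$$\partial_ta_t+\nabla\cdot\big(a_t(f+Gw)\big)=\lambda\big(\Phi(x,w)-C\big)a_t .$$

Integrate over $[0,T]$. Since $w^TQw\ge2\zeta^TQw-\zeta^TQ\zeta$ for every $\zeta$, formula (10) gives $\int_0^Tw^TQw\,a_t\,dt\ge q^TQq/\rho$. Hence $\mathcal D\ge a-a_T$. ∎

Transport can concentrate a density. The next lemma spreads it out again, with a bound that depends only on its mass.

**Lemma 3** (spreading). *Let Assumption 2 hold, and fix $\lambda$ and a compact set $K\subset B^\circ$. There are $c,k_1,\sigma_0>0$, independent of $C$, with the following property. For $0<\sigma\le\sigma_0$, every density $a$ supported in $K$ satisfies $a\to b$, where*

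*(i) $\|b\|_{C^2}\le\sigma^{-k_1}\|a\|_{L^1}$;*

*(ii) $b$ is supported within $c\sigma$ of $K$, and for continuous $\phi\ge0$,*

$$\int b\phi\le e^{c\sigma}\int a(x)\max_{|\xi-x|\le c\sigma}\phi(\xi)\,dx;$$

*(iii) the pair satisfies $|q|\le\rho$ and has $C^2$ norm at most $\sigma^{-k_1}\|a\|_{C^2}$.*

*Proof.* Let $X_0=f$ and $X_j=f+G_j$, where $G_j$ are the columns of $G$. Fix $y_0\in K$. Krener's lemma [14, 18] provides indices $j_1,\dots,j_n$ such that

$$F(y,t)=e^{t_nX_{j_n}}\circ\cdots\circ e^{t_1X_{j_1}}(y)$$

has rank $n$ in $t$ at $y=y_0$, for some arbitrarily small positive times. Thus the analytic function $\Delta(y,t)=\det\partial_tF$ does not vanish identically in $t$ at $y_0$.

Choose $\theta\in(0,1)^n$ and $k$ such that the $k$-th derivative of $s\mapsto\Delta(y_0,s\theta)$ is non-zero at $s=0$. This derivative is bounded away from zero for $y$ near $y_0$ and small $s$. Taking a $k$-th finite difference shows that $|\Delta(y,s\theta)|\ge c_0\sigma^k$ for some $s\in[\sigma/4,\sigma/2]$.

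Cover $K$ by finitely many such neighbourhoods, and take a common $k\ge1$ and $c_0>0$. Each $y\in K$ then has one of finitely many maps $F$, and times $t(y)\in[c_0\sigma,\sigma/2]^n$, with $|\Delta(y,t(y))|\ge c_0\sigma^k$.

Put $r=\sigma^{k+1}$. The inverse of $\partial_tF(y,t(y))$ has norm $O(\sigma^{-k})$. For $|x-y|\le r$ and $|t-t(y)|\le r$, the matrix $\partial_tF$ changes by $O(r)$. Hence, for small $\sigma$, the map $F(x,\cdot)$ is a diffeomorphism on this ball of times, all of which lie in $(0,\sigma)^n$. The derivatives of its inverse up to order three are bounded by a power of $1/\sigma$.

Take a partition of unity $\beta_i$ on $K$ subordinate to balls of radius $r$ about points $y_i\in K$. Take smooth probability densities $\eta_i(t)$ supported in $|t-t(y_i)|<r$. Their number and their $C^2$ norms can be bounded by a power of $1/\sigma$.

Transport $\beta_ia$ by the piecewise constant input that defines $F_i(\cdot,t)$, average over $t$ with weight $\eta_i$, and sum over $i$. This gives $a\to b$. The inputs have size at most $1$ and duration at most $n\sigma$, which gives (ii) and (iii).

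Changing variables from $t$ to $\xi=F_i(x,t)$ gives $b(\xi)=\int\Gamma(x,\xi)a(x)\,dx$, where

$$\Gamma(x,\xi)=\sum_i\beta_i(x)\,\frac{\eta_i(t)\,e^{\lambda S_i(x,t)}}{|\Delta_i(x,t)|}\bigg|_{t=F_i(x,\cdot)^{-1}(\xi)} .$$

Here $S_i$ is the integral of $\Phi-C$ along the motion, and each term is extended by zero. The $C^2$ norm of $\Gamma(x,\cdot)$ is bounded by a power of $1/\sigma$, which gives (i). ∎

### B.2 Construction of a certificate

*Step 1: entering the ball.* Take a density $a^0$ supported in $B_+$ and equal to $2$ on $B$. Transport with $w=0$ for time $\tau_0$ gives $a^0\to a^1$, with $a^1$ supported in $B_-$. The pair is $(\rho^0,0)$, and $\rho^0>0$ on $B$.

It suffices to continue the chain to a density $b\le1$. The sum of the pairs then satisfies

$$\rho\ge\rho^0>0\ \text{ and }\ \mathcal D\ge1\ \text{ on }B,\qquad q=0\ \text{ on }\partial B. \tag{12}$$

*Step 2: reducing the mass.* Let $L>0$ and $y\in B_-$. Since $v(y)<C$, some admissible input has $S_T<-L$ at a finite time $T$. Trajectory and cost on $[0,T]$ depend continuously on the initial state and on $w\in L^2$. So the input can be taken bounded, and it works on a neighbourhood of $y$.

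Cover $B_-$ by finitely many such neighbourhoods. Split $a^1$ by a subordinate partition of unity and transport each piece by its input. This gives $a^1\to a^2$ with

$$\|a^2\|_{L^1}\le e^{-\lambda L}\|a^1\|_{L^1}.$$

*Step 3, without Assumption 2.* Take $L=L_0+1$. The inputs, their number and the Jacobians in Steps 1 and 2 do not depend on $\lambda$. By (11), $a^2\le ce^{-\lambda}$ with $c$ independent of $\lambda$. So $a^2\le1$ for all large $\lambda$.

*Step 3, with Assumption 2.* Fix any $\lambda$. Transport $a^2$ with $w=0$ for time $\tau_0$, and apply Lemma 3 with $K=B_-$ and $\sigma=\sigma_0$. This gives $a^2\to b$ with

$$b\le\sigma_0^{-k_1}e^{\lambda(L_0-L)}\|a^1\|_{L^1}.$$

Only the exponential factor depends on $L$. So $b\le1$ for large $L$.

*Step 4: polynomials.* By (12) and Assumption 1, all inequalities in (5) are strict. They remain strict for polynomials close to $(\rho,q)$ in $C^1(B)$. By (7), $E>0$ on $B\times\mathbb S$. After multiplying $(\rho,q)$ by a large constant, all three polynomials in $P_d(C)$ are strictly positive on their sets. By Lemma 1, $P_d(C)$ is feasible for large $d$.

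This proves (i), and the inequality $C_\lambda\le C^*$ in (ii).

### B.3 The reverse inequality

If $P_d(C)$ is feasible for some $C$, then Theorem 1 gives $v\le C$ almost everywhere. Hence $\operatorname{ess\,sup}v\le C_\lambda$.

Under Assumption 2, Krener's lemma shows that the states reachable within $B^\circ$ from any $y\in B^\circ$ contain an open set. Each such state $x$ satisfies $v(y)\le v(x)$, because a finite initial segment does not affect an average. So $v(y)\le\operatorname{ess\,sup}v$. Therefore

$$C^*\le\operatorname{ess\,sup}v\le C_\lambda\le C^*.\qquad∎$$

## Appendix C: Proof of Theorem 3

Let $C=C^*+\delta$ with $\delta$ small, and let $\alpha\le1$ be the Hölder exponent of $W$. Put $\sigma=\delta^{2/\alpha}$. All constants below are independent of $\delta$. Choose compact sets $K_1,K_2\subset O$ with $K\subset K_1^\circ$ and $K_1\subset K_2^\circ$.

*Initial transport.* By Assumption 3, every point of $B_-$ can be steered into $K$. Step 1 of Appendix B, followed by a finite partition of unity as in Step 2, gives $a^0\to b_0$ with $b_0$ supported in $K_1$. The inputs do not depend on $\delta$. So $b_0$ and the pair have bounded $C^2$ norms, and $\rho^0$ is bounded below on $B$.

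*One cycle.* Let $a$ be a density supported in $K_1$. Lemma 3 gives a density supported in $K_2$. Split it by a partition of unity subordinate to balls of radius $\sigma$ centred in $K_2$. Transport each piece by the input that Assumption 3(b) assigns to its centre.

By Gronwall's inequality, each trajectory stays within $O(\sigma)$ of that of the centre. It therefore remains in $B^\circ$ and ends in $K_1$. Call the resulting density $\mathcal Pa$. Then $a\to\mathcal Pa$ and, for some $k_2$,

$$\|\mathcal Pa\|_{C^2}\le\sigma^{-k_2}\|a\|_{L^1}.$$

The pair has $C^2$ norm at most $\sigma^{-k_2}\|a\|_{C^2}$.

Lemma 3(ii), Assumption 3(b) and the Hölder continuity of $W$ give

$$\int e^{\lambda W}\,\mathcal Pa\le e^{-\lambda\delta\tau+O(\sigma^\alpha)}\int e^{\lambda W}a\le e^{-\lambda\delta\tau/2}\int e^{\lambda W}a .$$

*Summation.* Let $b_j=\mathcal P^jb_0$. Since $W$ is bounded,

$$\sum_j\|b_j\|_{C^2}\le c\,\sigma^{-k_2}/\delta .$$

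Stop at an index with $b_j\le1$ and add all the pairs. The sum satisfies (12). Its ratio $|q|/\rho$ is bounded, and its $C^2$ norm is at most $\delta^{-k_3}$ for some $k_3$.

*Approximation.* By Jackson's theorem with derivatives [21], polynomials of degree $l$ approximate this pair in $C^1$ on the cube of Lemma 1, with error at most $c\,\delta^{-k_3}/l$. The gradient of $q^TQq/\rho$ with respect to $(\rho,q)$ is bounded wherever $|q|/\rho$ is bounded. So a degree $l=O(\delta^{-k_3})$ suffices to keep $\mathcal D\ge\frac12$, to keep $|q|/\rho$ bounded, and to keep $\rho$ and the inward boundary flux bounded below.

By (7), $E$ is then bounded below by a positive constant on $B\times\mathbb S$. After multiplying the pair by a constant, the three polynomials in $P_d(C)$ are at least $1$ on their sets. Their degrees and norms are $O(\delta^{-k_3})$. By Lemma 1 there is $k_4$ such that $P_d(C^*+\delta)$ is feasible for all $d\ge\delta^{-k_4}$. This gives the rate with $\gamma=1/k_4$. The lower bound is Theorem 2(ii).

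*Periodic solutions.* Let $\tau$ be the period, and let $\Pi$ be the period map under the stabilizing affine feedback. Its derivative at $p=x_*(0)$ has spectral radius below one. So in a suitable norm

$$|\Pi y-p|_*\le\theta\,|y-p|_*,\qquad\theta<1,$$

on a small ball $O$ about $p$. Over one period, $\int(\Phi-C^*)\,dt$ is Lipschitz in $y$ and vanishes at $p$, so it is at most $c|y-p|_*$. Assumption 3 holds with $W(y)=c|y-p|_*/(1-\theta)$ and with $K$ the closed concentric ball of $\theta$ times the radius. ∎

*Bounded inputs.* In Lemma 3 and Appendix B.3, use $X_j=f+MG_j$. All inputs then satisfy $|w_j|\le M$. The final pair satisfies $|q_j|\le M(\rho-\rho^0)$, so the additional constraints hold with a uniform margin and survive approximation. In Theorem 1(iii), multiply $u$ by a factor slightly below one before approximating.

## Appendix D: Proof of Corollary 1

For analytic systems, controllability implies the rank condition everywhere, by the Hermann–Nagano theorem [18]. So $C_\lambda=C^*\ge v_\infty$ for $R\ge R_0$.

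Fix a state $p$. Krener's lemma for the reversed system gives an open set from which $p$ is reached in a short time by bounded inputs. Every state has a neighbourhood that a single input carries into this open set. Hence all states in a compact set can be steered to $p$ with uniformly bounded time, cost and trajectory.

(i) Let $C>v_\infty$. Take a trajectory with lower average below $C$, and let $p$ be its initial state. Along it, $S_t$ is unbounded below.

At the first time when $S_t=-L$, the state lies in the compact set $\{\Phi_0\le C\}$. Otherwise $S_t$ would be increasing just before that time. Steer from there back to $p$. For large $L$, this closes a periodic solution with average cost below $C$.

Any initial state reaches $|x|\le R_0$ under zero input, and can then be steered to $p$ within a fixed ball. So $C^*\le C$ for all large $R$.

(ii) Zero input gives $v_\infty\le C_{\min}$. By the argument for (i), there are periodic solutions with average cost at most $v_\infty+\epsilon$. Let $\mu_\epsilon$ be their occupation measures. These are tight, because $\Phi_0\to\infty$, and the mean of $w^T\Psi w$ is $O(\epsilon)$.

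For $V\in C_c^1$, the mean of $\dot V$ vanishes, so $\int f\cdot\nabla V\,d\mu_\epsilon=O(\sqrt\epsilon)$. Any weak limit $\mu$ thus satisfies $\int f\cdot\nabla V\,d\mu=0$. Radially decreasing functions $V$, constant on $|x|\le R_0$, show that $\mu$ is supported in that ball. Hence $\mu$ is invariant for the uncontrolled flow.

Birkhoff's theorem gives $\int\Phi_0\,d\mu\ge C_{\min}$. By lower semicontinuity, $\liminf_{\epsilon\to0}v_\infty\ge C_{\min}$. ∎

## Appendix E: Proof of Theorem 4

Write $\|\cdot\|_s$ for the $H^s$ norm. The following standard facts about two-dimensional periodic flow are used [22].

- Solutions in $C([0,T];\mathcal H)$ depend continuously on the initial state and on $g\in L^2(0,T;\mathcal H)$. They are strong solutions for $t>0$.
- If $N\to\infty$ and the initial states converge in $\mathcal H$, then Galerkin solutions converge to the solution in $L^2(0,T;\mathcal H)$.
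- Suppose $g=Gu$ with $|u_j|\le M$, and the initial norm is at most $R$. Then there are $\tau_1$ and $c_1$, independent of $N$ and of the input, such that solutions and Galerkin solutions satisfy $\|x(t)\|_3\le c_1$ for $t\ge\tau_1$.

(i) Take $R$ so large that the energy decreases on $\|x\|=R$ for every allowed input. All such inputs are then admissible. Take $N$ large enough that the range of $P$ contains $h$ and the range of $G$.

*The value of the truncation.* Let $C=C^*_{G,M}+\eta/3$. The set $\mathcal K=\{\|x\|\le R,\ \|x\|_3\le c_1\}$ is compact in $\mathcal H$. Each $y\in\mathcal K$ has an input and a time $T\ge\max(\tau_1,1)$ with $S_T<0$ for (8). By Galerkin convergence, the same input gives $S_T<0$ for all large $N$ and all Galerkin initial states near $y$.

Cover $\mathcal K$ by finitely many such neighbourhoods. Each of these Galerkin motions ends in $\mathcal K$, so they can be concatenated indefinitely. Every Galerkin trajectory from $B$ enters $\mathcal K$. Hence the value (4) of the truncation is at most $C$ for all large $N$.

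Theorems 1 and 2(i), with bounded inputs, now give a feedback $u_N$. Its cost on the truncation is at most $C+\eta/3$ outside a null set $Z$.

*The unresolved modes.* Under (9), $p=Px$ solves the closed-loop Galerkin system exactly. The remainder $y=x-p$ solves

$$\dot y+\nu Ay+(I-P)\mathcal N(p+y,p+y)=0 .$$

For the given smooth $p$, this equation is globally well posed by the usual two-dimensional estimates.

Let $\Lambda$ be the least eigenvalue of $A$ on the range of $I-P$. On the torus, $(\mathcal N(y,y),Ay)=0$. For $t\ge\tau_1$, the bound $\|p\|_3\le c_1$ gives

$$\|(I-P)\mathcal N(p,p)\|\le c\Lambda^{-1},\qquad\|\mathcal N(p,y)+\mathcal N(y,p)\|\le c\|y\|_1\le c\Lambda^{-1/2}\|y\|_2 .$$

Taking the inner product with $Ay$ yields, for large $\Lambda$,

$$\frac d{dt}\|y\|_1^2+\nu\|y\|_2^2\le c\Lambda^{-2}.$$

Hence $\limsup_{t\to\infty}\|y\|_1^2\le c\Lambda^{-3}$.

By Ladyzhenskaya's inequality,

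$$\|P\mathcal N(y,y)\|\le\Lambda^{1/2}\|y\otimes y\|_{L^2}\le c\Lambda^{1/2}\|y\|\,\|y\|_1\le c\|y\|_1^2 .$$

Thus $\limsup_{t\to\infty}\|e(x(t))\|\le c\Lambda^{-3/2}$. Since $u_N$ is bounded independently of $N$, the average costs of the full system and the truncation differ by $O(\Lambda^{-3/2})$. Taking $N$ large proves (i).

(ii) Clearly $C^*_{G,M}\ge v_{\rm NS}$. Let $C>v_{\rm NS}$, and let $x_*$ be a controlled solution with lower average below $C$.

Let $\mathcal K_0$ be a compact set that absorbs bounded sets under the uncontrolled flow. That flow carries $\{\frac12\|x\|^2\le C+1\}$ into $\mathcal K_0$ in a fixed time $\tau\ge1$, with $S_\tau\le L$ for some $L>0$.

Any $y\in\mathcal K_0$ can be steered to $x_*(1)$ by a square-integrable force. To do so, interpolate smoothly during $[\frac12,1]$ between the uncontrolled solution from $y$ and $x_*$, and define $g$ by (8). Then continue along $x_*$, and stop at the first time when $S_t=-L-2$. As in Appendix D, $\frac12\|x\|^2\le C$ at that time.

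By continuous dependence, this force can be replaced by a bounded one on finitely many eigenfunctions, which gives $S_t<-L-1$ and $\frac12\|x\|^2<C+1$ for all initial states near $y$. Switching off the control for time $\tau$ completes a cycle that ends in $\mathcal K_0$ and has $S<0$.

Finitely many such forces serve all of $\mathcal K_0$. Choose $G$ and $M$ to include them. Every initial state reaches $\mathcal K_0$ without control, and repeating the cycles gives $C^*_{G,M}\le C$. ∎
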